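# Empirical Risk Minimization with Polynomially Large Blocks in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) can be written as the minimization of a linear function of $n$ variables over a product of convex sets, subject to linear equations. The known solvers that run in matrix multiplication time assume that each set has constant dimension. We allow arbitrary convex sets whose dimension $k$ grows polynomially with $n$. Our algorithm spends $n^{\omega+o(1)}$ time per bit of accuracy on the linear equations, for every $k$. The rest of its work consists of projections inside single blocks. With $\omega\le 9/4$, the total time is $n^{9/4+o(1)}$, up to logarithms of the accuracy, for all $k\le n^{3/8}$ given self-concordant barriers, and for all $k\le n^{6/17}$ given only separation oracles. The main tool is a rescaling that gives any convex cone and its dual small Gaussian width simultaneously. After this rescaling, a block can be updated from a few random measurements of its residual.

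## 1 INTRODUCTION

Empirical risk minimization covers regression, classification and linear programming. Its standard form is

$$\min\Big\{c^\top x:\ Ax=b,\ x\in\prod_{i=1}^m K_i\Big\},\tag{1}$$

where $K_i\subset\mathbb R^{n_i}$ is compact and convex and $n=\sum_i n_i$. We write $k=\max_i n_i$ for the block dimension. It is large for losses with many outputs, for group penalties, and for sums of functions that each involve many variables.

Qin, Song, Zhang and Zhuo (2023, Theorem H.1), refining (Lee et al., 2019), solve (1) to accuracy $\delta$ in time

$$\big(n^{\omega+o(1)}+n^{2.5-\alpha/2+o(1)}+n^{2+1/6+o(1)}\big)\cdot\widetilde O(\log(n/\delta)),$$

provided that $k=O(1)$. Here $\omega$ is the exponent of matrix multiplication and $\alpha$ is its dual exponent. The recent bounds $\omega\le9/4$ (OpenAI, 2026) and $\alpha\ge1/2$ (Uznański, 2026; Amanov et al., 2026) make the first factor at most $n^{9/4+o(1)}$. For linear programs, Jiang, Kyng and Zöcklein (2026) have since removed the second and third terms.

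The restriction on $k$ has remained. When $k$ grows, the running time of the robust interior point method depends polynomially on it (Lee et al., 2019, Remark 1.2). Methods that ignore the blocks take about $n^{\omega+1/2}$ time given barriers (Nesterov and Nemirovskii, 1994), and $n^3$ time given separation oracles (Jiang et al., 2020).

We show that the cost of the linear equations does not have to depend on $k$. Our contributions are the following.

- We solve (1) in $n^{\omega+o(1)}$ time plus about $n+n^{3-\omega}k^{\omega-1}$ projections in dimension $O(k)$, per bit of accuracy.
- Given barriers, this is matrix multiplication time for $k\le n^{(4\omega-6)/(4\omega-1)}$. The threshold is $n^{3/8}$ at $\omega=9/4$, and at least $n^{2/7}$ for every value of $\omega$.
- Given only separation oracles, the threshold is $n^{(2\omega-3)/(\omega+2)}$. This is $n^{6/17}$ at $\omega=9/4$, and always at least $n^{1/4}$.

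To our knowledge, no earlier result gives matrix multiplication time for general convex blocks of dimension $n^{\Omega(1)}$.

### 1.1 Related Work

**Empirical Risk Minimization** For constant $k$ and very tall inputs, Liu et al. (2025) reach nearly linear time. For large blocks, Dong et al. (2022) obtain a nearly linear number of separation queries, with an additional polynomial factor in the running time. Fast algorithms are also known for particular large cones, such as the semidefinite cone (Huang et al., 2022).

**Linear Programming** The closest work is (Jiang et al., 2026). We take its plan: compute one projection matrix per phase, bound the distance to the solution in an $\ell_1$ sense, and run coordinate mirror descent with nonuniform sampling. Our identity (2) is a form of the co-coercivity inequality used there. That algorithm relies on an explicit scalar regularizer. The regularizer for general cones, its tolerance to sketching, and the rescaling step are new here. Random block updates for splitting methods appear in (Combettes and Pesquet, 2015). Alternating a first-order method with rescaling appears in (Chubanov, 2015) and, for symmetric cones, in (Peña and Soheili, 2017).

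**Sketching** Precomputing left sketches of a projection matrix in batches is due to Lee et al. (2019). Sampling large blocks through a tree of sketches is used in (Dong et al., 2021). Gaussian smoothing of a support function is a standard regularizer in online learning (Abernethy et al., 2014).

**Convex Geometry** Positions in which a body and its polar both have small width are classical for symmetric bodies (Pisier, 1989). Bizeul and Klartag (2025) obtained them without symmetry. We need an algorithmic version for cones and prove it directly. Lemma 6.1 is inspired by Pisier's semigroup argument and by the Gaussian comparison of Eldan and Lehec (2014). The change of variables in Lemma 4.1 is related to the Wills functional (Vitale, 1996).

**Roadmap** Section 2 outlines the method and Section 3 collects the tools. Section 4 builds the regularizer, Section 5 gives the sketched iteration, and Section 6 gives the rescaling. Section 7 applies them to ERM. Sections 8 and 9 discuss limitations and conclude. The proofs are in the appendix.

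**Notations** Norms are Euclidean or spectral, and $\xi,\xi',\zeta$ are standard Gaussian vectors. For a closed convex set $C$, we write $\Pi_C$ for the projection onto $C$, $h_C(y)=\sup_{x\in C}\langle x,y\rangle$ for its support function, and $\mathsf w(C)=\mathbb E\,h_C(\xi)$ for its Gaussian width. The dual of a cone $\mathcal K$ is $\mathcal K^*$. We write $\widetilde O(f)$ for $f\cdot\mathrm{poly}(\log f)$. Time counts operations on real numbers, including square roots, exponentials and Gaussian draws. Any valid upper bound in $[2,3]$ may be used for $\omega$.

## 2 TECHNICAL OVERVIEW

We lift (1) to a conic program with a primal-dual solution $(x^*,s^*)$. The algorithm keeps an interior pair $(\hat x,\hat s)$, which need not satisfy the equations. Each phase halves an upper bound on $\langle\hat x,s^*\rangle+\langle\hat s,x^*\rangle$.

**The Cost of Large Blocks.** A phase makes about $n$ block updates. Reading the residual of one block takes $nk$ time, so exact residuals cost $n^2k$ per phase. This already exceeds $n^{9/4}$ when $k>n^{1/4}$. Reading only $p$ random measurements is cheaper, but it multiplies the variance by $k/p$.

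**Absorbing the Noise via Small Width.** The extra noise is rotation invariant, so it affects mirror descent only through the Laplacian of the regularizer. The pair $(\hat x,\hat s)$ confines the solution to dilates of certain truncated cones. If these have small Gaussian width, then averaging $N$ random shifts of their smoothed support functions gives a Laplacian of about $k/N$. This bound holds around every point the algorithm can reach, so $p\approx k/N$ measurements suffice.

**Restoring Small Width via Rescaling.** After a phase, the truncated cones change. We estimate the mean derivative of the projection onto each cone under Gaussian noise. This one matrix yields a change of variables that restores the width bound for both the cone and its dual.

## 3 PRELIMINARY

We use the following standard facts.

- For matrices $M,M'$, we have $\mathsf w(MC)\le\|M\|\,\mathsf w(C)$ and $\mathsf w((M+M')C)\le\mathsf w(MC)+\mathsf w(M'C)$.
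- If $0,x\in C$, then $\|x\|\le\sqrt{2\pi}\,\mathsf w(C)$.
- The map $\Pi_C$ is 1-Lipschitz. Almost everywhere, its derivative is symmetric with spectrum in $[0,1]$.
- For a cone $\mathcal K$, we have $y=\Pi_{\mathcal K}(y)-\Pi_{\mathcal K^*}(-y)$, and the two parts are orthogonal.
- A 1-Lipschitz function of $\xi$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

**Lemma 3.1** (Maurey–Pisier inequality; Pisier, 1986, Theorem 2.2). *If $V$ is a Lipschitz map between Euclidean spaces and $\Phi$ is convex, then*
$$\mathbb E\,\Phi(V(\xi)-\mathbb EV)\le\mathbb E\,\Phi\big(\tfrac\pi2DV(\xi)\xi'\big).$$

**Lemma 3.2** (Tropp, 2015, Theorem 4.1.1). *If $k\times k$ matrices $M_j$ satisfy $\|\sum_jM_jM_j^\top\|\le v$ and $\|\sum_jM_j^\top M_j\|\le v$, then $\mathbb E\|\sum_j\xi_jM_j\|\le\sqrt{2v\ln(2k)}$.*

**Conic programs.** Through Section 6, $\mathcal K=\prod_{i=1}^m\mathcal K_i$ is a product of closed convex cones in $\mathbb R^k$, and $n=mk$. The data are vectors $x^0,c$ and a matrix $A$ of full row rank. Let $P=A^\top(AA^\top)^{-1}A$. We assume there is a solution, that is, a pair $(x^*,s^*)\in\mathcal K\times\mathcal K^*$ with

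$$P(x^*-x^0)=0,\qquad(I-P)(s^*-c)=0,\qquad\langle x^*,s^*\rangle=0.$$

Fix one and put $z^*=x^*-s^*$. Define the residual and the gap of any pair $(x,s)$ by

$$F(x,s)=P(x-x^0)-(I-P)(s-c),\qquad G(x,s)=\langle x,s^*\rangle+\langle s,x^*\rangle.$$

Since $F=P(x-x^*)-(I-P)(s-s^*)$, we have

$$\langle F,\,x-s-z^*\rangle=\|F\|^2-\langle x-x^*,s-s^*\rangle=\|F\|^2+G(x,s)-\langle x,s\rangle.\tag{2}$$

**Definition 3.3** (Rounded pair). *A pair $(\hat x,\hat s)$ is rounded if, for every $i$, both*
$$C_i=\{x\in\mathcal K_i:\langle\hat s_i,x\rangle\le1\}\quad\text{and}\quad D_i=\{s\in\mathcal K_i^*:\langle\hat x_i,s\rangle\le1\}$$
*have Gaussian width at most $1$.*

For a rounded pair, homogeneity gives

$$\|x\|\le\sqrt{2\pi}\,\langle\hat s_i,x\rangle\ \ (x\in\mathcal K_i),\qquad\|s\|\le\sqrt{2\pi}\,\langle\hat x_i,s\rangle\ \ (s\in\mathcal K_i^*).\tag{3}$$

In particular, $\hat x\in\mathcal K$ and $\hat s\in\mathcal K^*$.

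**Parameters.** Let $\ell\ge c_0\ln(2n)$, where $c_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $c_0$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $\mathrm{poly}(n\ell)e^{-\ell}$. Fix an integer $1\le N\le k$, and set

$$p=\lceil k/N\rceil,\qquad\eta=\frac1{54^2\ell},\qquad\Gamma=\frac{40n}{\eta^2},\qquad T=\frac{\ell\Gamma}n,\qquad\rho=n^2\ell^{10}.$$

Thus $\Gamma=\Theta(n\ell^2)$ and $T=\Theta(\ell^3)$. A *local call* projects a given point onto one of $\mathcal K_i,C_i,D_i$, with error at most $\rho^{-3}$.

## 4 SMOOTHING THE SUPPORT FUNCTION

Let $C\subset\mathbb R^k$ be closed and convex, with $0\in C$ and $\mathsf w(C)\le1$. Draw independent shifts $\xi_1,\dots,\xi_N$ once, and define

$$g_C(y)=\max_{x\in C}\Big(\langle x,y\rangle-\frac{\|x\|^2}2\Big),\qquad S_C(\theta)=\frac1N\sum_{j=1}^Ng_C(\theta+\xi_j).$$

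Since $\nabla g_C=\Pi_C$, the function $S_C$ is convex and 3-Lipschitz, and its gradient is 1-Lipschitz. On average over directions, it is much smoother.

**Lemma 4.1.** *The following hold w.h.p. over the shifts.*

1. *$S_C(0)\le\ell$, and $S_C(\theta)\ge\max\{0,h_C(\theta)-2\ell\}$ for all $\theta$.*
2. *For all $\|\theta\|\le\rho$ and all $r\ge0$, with $u$ uniform on the unit sphere,*
$$\mathbb E_u\,S_C(\theta+ru)-S_C(\theta)\le O(\ell r^2/N)+\rho^{-2}.$$

The proof is in Appendix A. Given a rounded pair, the regularizer of block $i$ is

$$\psi_i=\exp(S_i-2\ell),\qquad\text{where }S_i=S_{C_i}+S_{-D_i}.$$

## 5 SKETCHING

This section gives the iteration that runs inside a phase. Its proofs are in Appendix B.

### 5.1 Useful Tools

The sketch of a block $F_i$ of the residual is

$$\widehat F_i=\frac1p\sum_{j=1}^p\langle\zeta_j,F_i\rangle\zeta_j,$$

with fresh Gaussian vectors $\zeta_j\in\mathbb R^k$. W.h.p., $\|\widehat F_i\|\le4\ell\sqrt k\|F_i\|$. In the analysis we replace $\widehat F_i$ by zero when this bound fails. This changes no step of the algorithm, w.h.p.

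**Lemma 5.1** (Sketch). *There is $\vartheta\in[1/2,1]$, the same for all blocks and residuals, such that $\mathbb E\widehat F_i=\vartheta F_i$. Also, $\mathbb E\langle\widehat F_i,a\rangle^2\le3\|F_i\|^2\|a\|^2$ for every $a$.*

*Suppose further that the conclusions of Lemma 4.1 hold and $\|\theta\|\le\rho$. Put $\mathcal B(v)=S_i(\theta+v)-S_i(\theta)-\langle\nabla S_i(\theta),v\rangle$. Then for every $q>0$,*
$$\mathbb E\,\mathcal B(-\widehat F_i/q)=O\big(\ell\|F_i\|^2/q^2+\rho^{-2}\big).$$

**Lemma 5.2** (Queries). *Consider $n\,\mathrm{poly}(\ell)$ adaptively chosen pairs $(x,s)$. For each pair, we can define random numbers $f_i$ with $\|F_i\|^2\le f_i\le4\|F_i\|^2$ for all $i$, w.h.p. We can then compute $\sum_if_i$, sample an index proportionally to $f_i$, evaluate one $f_i$, and draw one fresh sketch $\widehat F_i$. The total time is*
$$\big(n^\omega+n^2k^{\omega-1}/N\big)\,n^{o(1)}\,\mathrm{poly}(\ell).\tag{4}$$

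Define the smoothed projections

$$\bar x_i(y)=\mathbb E\,\Pi_{\mathcal K_i}(y+\xi),\qquad\bar s_i(y)=\mathbb E\,\Pi_{\mathcal K_i^*}(-y-\xi).$$

**Lemma 5.3** (Sample). *Given a rounded pair and $\|y\|\le\rho$, a procedure $\mathrm{Sample}(i,y)$ makes $\mathrm{poly}(\ell)$ local calls and returns $(x_i,s_i)$ such that, w.h.p.:*

1. *$\|x_i-s_i-y\|\le\sqrt k$ and $\langle x_i,s_i\rangle\le k$.*
2. *$x_i$ and $s_i$ have norm $O(\|y\|+\sqrt k)$, and lie within $1/\rho$ of $\mathcal K_i$ and $\mathcal K_i^*$ respectively.*
3. *$h_{D_i}(\bar x_i(y)-x_i)\le\eta^2$ and $h_{C_i}(\bar s_i(y)-s_i)\le\eta^2$.*

### 5.2 The Sketched Iteration

To *refresh* block $i$, we compute $\widetilde\psi_i\in[\psi_i(\theta_i),2\psi_i(\theta_i)]$ and a vector $y_i$ within $1/4$ of $\nabla\psi_i(\theta_i)$. We then set $(x_i,s_i)=\mathrm{Sample}(i,y_i)$.

**Algorithm 1** (input: a rounded pair)

1. Draw the shifts of every $S_i$. Set $\theta=0$ and $t=0$, and refresh every block.
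2. While $t<T$:
   - Let $F=F(x,s)$, $q_i=\ell^3(k+\widetilde\psi_i+f_i)$ and $Q=\sum_iq_i$.
   - Record the state $(x,s,y)$ with weight $1/Q$, and add $1/Q$ to $t$.
   - Choose $i$ with probability $q_i/Q$.
   - Set $\theta_i\leftarrow\theta_i-\widehat F_i/q_i$, and refresh block $i$.
3. Return the recorded states and the weighted average $(\tilde x,\tilde s)$ of their pairs $(x,s)$.

**Theorem 5.4.** *Let $(\hat x,\hat s)$ be rounded, with $G(\hat x,\hat s)\le\Gamma$. W.h.p., Algorithm 1 stops after $O(n\ell^9)$ steps and $G(\tilde x,\tilde s)\le\eta^2\Gamma$. It takes time (4) and makes $nN\,\mathrm{poly}(\ell)$ local calls.*

## 6 RESCALING VIA GAUSSIAN WIDTH

The next lemma extracts the linear part of a Lipschitz map. It does not require $C$ to be symmetric, which is essential for cones.

**Lemma 6.1.** *Let $C\subset\mathbb R^k$ be compact and convex. Let $V:\mathbb R^k\to\mathbb R^k$ be 1-Lipschitz, and put $J=\mathbb E\,DV(\xi)$. For $0<\epsilon\le1/2$,*
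$$\mathbb E\,h_C(J\xi)\le\frac1\epsilon\,\mathbb E\,h_C(V(\xi)-\mathbb EV)+5\epsilon\sqrt{\ln(2k)}\;\mathsf w(C).$$

An invertible block diagonal matrix $B$ defines a *change of variables* $x\mapsto Bx$, $s\mapsto B^{-\top}s$. The new cones are $B_i\mathcal K_i$, and the new data are $AB^{-1}$, $Bx^0$ and $B^{-\top}c$. Solutions map to solutions, and $G$ is preserved.

**Theorem 6.2** (One phase). *Suppose we have a rounded pair and a number $\gamma>0$ with $G(\hat x,\hat s)\le\gamma$. W.h.p., we can compute a change of variables and a pair that is rounded in the new variables and has gap at most $\gamma/2$. This takes time (4) and $nN\,\mathrm{poly}(\ell)$ local calls. Moreover, $\|B\|,\|B^{-1}\|\le\mathrm{poly}(\ell)$.*

Both proofs are in Appendix C.

## 7 APPLICATION: EMPIRICAL RISK MINIMIZATION

Repeating Theorem 6.2 on a conic lift of (1) gives the main result.

**Theorem 7.1** (Informal version of Theorem D.1). *Problem (1), with blocks of dimension at most $k$, can be solved to accuracy $\delta$ in time*
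$$n^{\omega+o(1)}\,\widetilde O(\log(n/\delta))+\big(n+n^{3-\omega}k^{\omega-1}\big)\,\mathsf P\cdot\mathrm{polylog}(n/\delta).$$
*Here $\mathsf P=k^{\omega+1/2+o(1)}$ given self-concordant barriers, and $\mathsf P=k^3$ given separation oracles.*

At $\omega=9/4$, and ignoring subpolynomial factors, the bound is $n^{9/4}+n^{3/4}k^4$ given barriers. Given separation oracles, it is $n^{9/4}+n^{3/4}k^{17/4}$. These equal $n^{9/4}$ up to $k=n^{3/8}$ and $k=n^{6/17}$, respectively.

## 8 LIMITATION

We do not reach matrix multiplication time for all $k\le n$, and we do not claim that the thresholds are optimal. The analysis does not exploit sparse or tall inputs.

The algorithm is Monte Carlo, and we count real operations rather than bit operations. The main term has the same dependence on $\delta$ as Theorem H.1 of Qin et al. (2023), but the local term carries a higher power of $\log(1/\delta)$. When $k$ is polynomially below the threshold, this matters only if $\log(1/\delta)\ge n^{\Omega(1)}$.

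## 9 CONCLUSION

ERM remains solvable in matrix multiplication time when its blocks are arbitrary convex sets of polynomially large dimension. The block dimension enters only through the number and cost of projections inside single blocks. Reducing that number to about $k$ per block and phase would extend the range further.

# Appendix

**Roadmap.** Appendices A, B and C prove the statements of Sections 4, 5 and 6. Appendix D states and proves the formal ERM theorem.

## A MISSING PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* The function $h_C$ is $\sqrt{2\pi}$-Lipschitz and has Gaussian mean at most $1$. So the event $\mathcal E$ that $h_C(\pm\xi_j)\le\ell$ for all $j$ holds w.h.p. Part 1 follows from $\max\{0,h_C-\pi\}\le g_C\le h_C$ and the subadditivity of $h_C$.

For part 2, fix $\theta$ and write $\Pi=\Pi_C(\theta+\xi)$. The map $\xi\mapsto\xi+\Pi$ is Lipschitz and strongly monotone, hence injective. Changing variables in the Gaussian integral gives

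$$\mathbb E\Big[\det(I+D\Pi)\,e^{-\langle\Pi,\xi\rangle-\|\Pi\|^2/2}\Big]\le1.$$

Since $1+a\ge2^a$ on $[0,1]$, the determinant is at least $2^{\operatorname{div}\Pi}$. When $h_C(\xi)\le\ell$, the exponential is at least $e^{-\ell-\pi}\ge e^{-2\ell}$. Let $\Delta$ be the Laplacian of $S_C$, which is defined almost everywhere. By independence of the shifts,

$$\mathbb E\big[2^{N\Delta(\theta)}\mathbf 1_{\mathcal E}\big]\le e^{2N\ell}.$$

By Fubini's theorem and Markov's inequality, w.h.p. the mean of $2^{N\Delta}$ over the ball of radius $2\rho$ about the origin is at most $e^{3N\ell}$. Assume this from now on.

Let $\|\theta\|\le\rho$ and $1/\rho\le r\le\sqrt k$. The ball of radius $r$ about $\theta$ lies in the large ball and occupies at least a $(2\rho^2)^{-k}$ fraction of it. By Jensen's inequality, the mean $\bar\Delta(r)$ of $\Delta$ over the small ball satisfies

$$\bar\Delta(r)\le\frac{k\ln(2\rho^2)+3N\ell}{N\ln2}=O(\ell k/N).$$

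For $r<1/\rho$ we use $\bar\Delta(r)\le k$. The divergence theorem gives

$$\frac d{dr}\mathbb E_uS_C(\theta+ru)=\frac rk\bar\Delta(r).$$

Integrating proves part 2 for $r\le\sqrt k$.

For $r\ge\sqrt k$, use $g_C(y+v)\le g_C(y)+h_C(v)$. The increase is then at most $r\,\mathsf w(C)/\mathbb E\|\xi\|\le2r/\sqrt k\le2r^2/N$. ∎

## B MISSING PROOFS FOR SECTION 5

### B.1 The Tools

*Proof of Lemma 5.1.* Assume $F_i\ne0$. Put $e=F_i/\|F_i\|$ and $b=(\langle\zeta_j,e\rangle)_{j\le p}$.

The truncated sketch is homogeneous in $F_i$, and its law is equivariant under orthogonal maps. So its mean is $\vartheta F_i$, where $\vartheta$ is the expectation of $\|b\|^2/p$ restricted to the event of no truncation. This number depends only on $k,p,\ell$. It lies in $[1/2,1]$ by Cauchy–Schwarz, since truncation is rare.

Truncation cannot increase the other two expectations, because $\mathcal B\ge0=\mathcal B(0)$. We therefore bound them without it. Jensen's inequality gives

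$$\mathbb E\langle\widehat F_i,a\rangle^2\le\mathbb E\big[\langle\zeta,F_i\rangle^2\langle\zeta,a\rangle^2\big]\le3\|F_i\|^2\|a\|^2.$$

Conditioning on $b$ shows that $\widehat F_i$ has the law of $Y+Z$, where $\zeta$ is independent of $b$ and

$$Y=\frac{\|F_i\|}p\big(\|b\|^2-\|b\|\langle\zeta,e\rangle\big)e,\qquad Z=\frac{\|F_i\|\,\|b\|}p\,\zeta.$$

Here $\mathbb E\|Y\|^2\le4\|F_i\|^2$. The vector $Z$ is rotation invariant, and $\mathbb E\|Z\|^2=(k/p)\|F_i\|^2\le N\|F_i\|^2$. By convexity,

$$\mathcal B(-(Y+Z)/q)\le\tfrac12\mathcal B(-2Y/q)+\tfrac12\mathcal B(-2Z/q).$$

Bound the first term using $\mathcal B(v)\le\|v\|^2$. Bound the second using Lemma 4.1, conditionally on $\|Z\|$. ∎

*Proof of Lemma 5.2.* Compute $P$, and build a balanced binary tree whose leaves are the blocks. A *measurement* at a node $v$ is

$$\langle\zeta,F\rangle=\langle P\zeta,\,x+s-x^0-c\rangle-\langle\zeta,\,s-c\rangle,$$

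where $\zeta$ is a fresh Gaussian vector supported on the $n_v$ coordinates below $v$. Given $P\zeta$, it takes $O(n)$ time.

When node $v$ has no unused vectors, we generate $n_v$ of them and multiply them by $P$. This takes $n^{1+o(1)}n_v^{\omega-1}$ time. Unused vectors are independent of the past. Up to $n^{o(1)}$, the amortized cost of a measurement is $nk^{\omega-2}$ at a leaf and at most $n^{\omega-1}$ at any node. The last batches of all nodes cost $n^{\omega+o(1)}$ in total.

For each pair $(x,s)$, let $a_v$ be the mean square of $O(\ell^3)$ measurements at $v$. W.h.p., every $a_v$ is within a factor $1\pm1/(10\ell)$ of $\|F_v\|^2$. Give the root mass $2a_{\rm root}$, and split the mass of each node between its children in proportion to their values $a_v$. Let $f_i$ be the mass of leaf $i$. The depth is at most $\ell$, so $\|F_i\|^2\le f_i\le4\|F_i\|^2$.

Sampling a leaf or evaluating one $f_i$ involves only one path and its siblings. We draw the measurements of a node only when they are needed. Each pair thus uses $\mathrm{poly}(\ell)$ measurements in the tree and $p\le2k/N$ further measurements at a leaf. Summing the costs gives (4). ∎

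*Proof of Lemma 5.3.* Draw $M$ vectors $\xi_j$, where $M$ is a large constant times $\ell/\eta^4$, and let $\bar\xi$ be their mean. Put $u_j=\Pi_{\mathcal K_i}(y+\xi_j)$ and $v_j=u_j-y-\xi_j\in\mathcal K_i^*$. Return the means $x_i$ of the $u_j$ and $s_i$ of the $v_j$.

First suppose that the projections are exact. W.h.p., $\|\bar\xi\|\le\sqrt k$ and $\frac1M\sum_j\|\xi_j\|^2\le2k$. We have $x_i-s_i-y=\bar\xi$. Since $\langle u_j,v_j\rangle=0$,

$$\langle x_i,s_i\rangle=-\frac1M\sum_j\langle u_j-x_i,v_j-s_i\rangle\le\frac1{4M}\sum_j\|\xi_j-\bar\xi\|^2\le\frac k2.$$

This gives part 1. Part 2 follows from $\|u_j\|,\|v_j\|\le\|y+\xi_j\|$.

The vector $s_i$ is an $M^{-1/2}$-Lipschitz function of the samples, with mean $\bar s_i(y)$. Lemma 3.1 gives $\mathbb E\,h_{C_i}(\bar s_i(y)-s_i)\le\frac\pi2M^{-1/2}$. By Gaussian concentration, w.h.p.,

$$h_{C_i}(\bar s_i(y)-s_i)=O(\sqrt{\ell/M})\le\eta^2/2.$$

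The same argument applies to $x_i$ and $D_i$.

Inexact projections move $x_i$ and $s_i$ by the same vector, of norm at most $\rho^{-3}$. The slack in the bounds above absorbs this. ∎

### B.2 The Iteration

*Proof of Theorem 5.4.* Condition on the conclusions of Lemma 4.1 for all blocks. Define

$$\Lambda=\sum_i\psi_i(\theta_i),\qquad\Psi=\Lambda-\langle\theta,z^*\rangle,\qquad H=\tfrac12\|F\|^2+G(x,s)+n.$$

For the analysis, we also stop the run in three cases: a guarantee of Lemma 5.2 or 5.3 fails, $\Lambda>20\ell\Gamma$, or $\rho$ steps have been made. We will show that, w.h.p., none of these occurs.

**Lower bound on the potential.** Let $G_i=\langle\hat s_i,x_i^*\rangle+\langle\hat x_i,s_i^*\rangle$, so that $\sum_iG_i\le\Gamma$. By (3), $\|x_i^*\|+\|s_i^*\|\le3G_i$. By Lemma 4.1,

$$\langle\theta_i,z_i^*\rangle\le G_i\max\{h_{C_i}(\theta_i),h_{-D_i}(\theta_i)\}\le G_i(\ln\Lambda+4\ell).$$

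Since $\ln\Lambda\le\ln(2\Gamma)+\Lambda/(2\Gamma)$ and $\ln(2\Gamma)\le\ell$, we obtain

$$\Psi\ge\Lambda/2-5\ell\Gamma.\tag{5}$$

Initially, $\Psi=\Lambda\le m$.

**Bounds before the stop.** A step $v=-\widehat F_i/q_i$ satisfies

$$\|v\|\le\frac{4\ell\sqrt k\|F_i\|}{\ell^3(k+\|F_i\|^2)}\le\frac2{\ell^2}.$$

Hence $\|\theta_i\|\le\rho$. Using $2N$ local calls, we get $S_i$ and its gradient with error $O(\rho^{-2})$. This is enough for a refresh, because $\psi_i=O(\ell\Gamma)$. Also $\|\nabla\psi_i\|\le6\psi_i$, so $\|y_i\|\le\rho$.

Part 2 of Lemma 5.3 gives $G(x,s)\ge-3\Gamma/\rho\ge-n/2$. Therefore

$$H\ge\tfrac12(\|F\|^2+n).\tag{6}$$

It also gives $\|F\|\le\|x-x^*\|+\|s-s^*\|=O(\ell\Gamma)$, and so $Q=O(n^2\ell^9)$.

Write $\nabla\psi=(\nabla\psi_i(\theta_i))_i$. Part 1 of Lemma 5.3 gives $\|x-s-\nabla\psi\|^2\le2n$ and $\langle x,s\rangle\le n$. By (2),

$$\langle F,\nabla\psi-z^*\rangle\ge\|F\|^2+G(x,s)-n-\big(\tfrac12\|F\|^2+n\big)=H-3n.\tag{7}$$

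**One step.** Condition on the past and on the numbers $f_i$. The step changes $S_i$ by $a=\langle\nabla S_i,v\rangle+\mathcal B(v)$, where $|a|\le1$ and $0\le\mathcal B(v)\le1$. Since $e^a\le1+a+a^2$, the potential increases by at most $X=X_1+X_2$, where

$$X_1=\langle\nabla\psi_i-z_i^*,v\rangle,\qquad X_2=\psi_i\big(2\langle\nabla S_i,v\rangle^2+3\mathcal B(v)\big)\ge0.$$

Both terms are $O(\Gamma/\ell)$ in absolute value. Thus $|X|\le\Gamma$ and $X_2\le\Gamma$.

Now take expectations over $i$ and the sketch. We use Lemma 5.1, inequality (7), and $q_i\ge\ell^3\max\{\psi_i,\|F_i\|^2\}$:

$$\begin{aligned}
Q\,\mathbb EX_1&=-\vartheta\langle F,\nabla\psi-z^*\rangle\le-H/2+3n,\\
Q\,\mathbb EX_2&=O\Big(\sum_i\frac{\ell\psi_i\|F_i\|^2}{q_i}+\frac{\Lambda Q}{\rho^2}\Big)=O\Big(\frac{\|F\|^2+n}\ell\Big),\\
\frac Q\Gamma\,\mathbb EX_1^2&=O\Big(\sum_i\frac{(\psi_i^2+G_i^2)\|F_i\|^2}{\Gamma q_i}\Big)=O\Big(\frac{\Lambda\|F\|^2+\Gamma^2}{\Gamma\ell^3}\Big)=O\Big(\frac{\|F\|^2+n}\ell\Big).
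\end{aligned}$$

We have $X^2/\Gamma\le2X_1^2/\Gamma+2X_2$. Since $\ell$ is large, (6) gives

$$\mathbb EX+\mathbb EX^2/\Gamma\le(3n-H/4)/Q.$$

Applying $e^a\le1+a+a^2$ to $a=X/\Gamma$ yields

$$\mathbb E\exp\Big(\frac{X+(H/4-3n)/Q}\Gamma\Big)\le1.$$

**All steps.** The running product of these exponentials is a nonnegative supermartingale. By the maximal inequality, it stays below $e^\ell$ with probability at least $1-e^{-\ell}$. The weights $1/Q$ sum to at most $T+1$. So at every moment up to and including the stop,

$$\Psi+\frac14\sum\frac HQ\le m+3n(T+1)+\ell\Gamma\le5\ell\Gamma,$$

where the sum runs over the completed steps. Together with (5), this gives

$$\Lambda\le20\ell\Gamma,\qquad\sum\frac HQ\le40\ell\Gamma=40nT.\tag{8}$$

By (6), $Q=O(\ell^3(\ell\Gamma+H))$. The number of steps is therefore

$$\sum\frac QQ=O(\ell^4\Gamma T)=O(n\ell^9)<\rho.$$

The guarantees of Lemmas 5.2 and 5.3 hold throughout w.h.p., by a union bound. So the run ends because $t\ge T$.

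Since $G$ is linear and $G\le H$, (8) gives $G(\tilde x,\tilde s)\le40n=\eta^2\Gamma$.

Each step uses one round of Lemma 5.2, $2N+\mathrm{poly}(\ell)$ local calls, and $O(n)$ further operations. We charge the $O(k)$ work of handling each projection to its local call. This gives the stated cost. ∎

## C MISSING PROOFS FOR SECTION 6

*Proof of Lemma 6.1.* Put $Y=\epsilon\xi+\sqrt{1-\epsilon^2}\,\xi'$, and define

$$V_\epsilon(\xi)=\mathbb E_{\xi'}V(Y),\qquad M(\xi)=\mathbb E_{\xi'}DV(Y).$$

Then $DV_\epsilon=\epsilon M$ and $\mathbb EM=J$. Differentiating the Gaussian density gives

$$\partial_jM=\frac\epsilon{\sqrt{1-\epsilon^2}}\,\mathbb E_{\xi'}[\xi_j'\,DV(Y)].$$

The variables $\xi_j'$ are orthonormal. So for every unit vector $a$, Bessel's inequality gives

$$\sum_j\|(\partial_jM)a\|^2\le\frac{\epsilon^2}{1-\epsilon^2}\,\mathbb E_{\xi'}\|DV(Y)a\|^2\le2\epsilon^2.$$

The same bound holds for the transposes. Apply Lemma 3.1 to $M$ with the spectral norm, and then apply Lemma 3.2. This gives

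$$\mathbb E\|M-J\|\le\pi\epsilon\sqrt{\ln(2k)}.$$

The vector $Z=\epsilon J\xi-(V_\epsilon(\xi)-\mathbb EV)$ has mean zero and derivative $\epsilon(J-M)$. By Lemma 3.1 again,

$$\mathbb E\,h_C(Z)\le\frac\pi2\,\epsilon\,\mathbb E\|M-J\|\;\mathsf w(C)\le5\epsilon^2\sqrt{\ln(2k)}\;\mathsf w(C).$$

By Jensen's inequality, $\mathbb E\,h_C(V_\epsilon-\mathbb EV)\le\mathbb E\,h_C(V-\mathbb EV)$. Add these two bounds, use the subadditivity of $h_C$, and divide by $\epsilon$. ∎

*Proof of Theorem 6.2.* Multiplying $x^0$ and $c$ by a positive scalar multiplies the solution and the gap by that scalar. It does not affect whether a pair is rounded. So we may assume that $\gamma=\Gamma$.

Run Algorithm 1, and put

$$x'=2\eta^2\hat x+\tilde x,\qquad s'=2\eta^2\hat s+\tilde s.$$

By Theorem 5.4, $G(x',s')\le3\eta^2\Gamma$.

Now condition on the run, fix a block, and omit its index. Let $y$ be a random recorded vector of this block, chosen in proportion to the weights. Define

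$$\bar s=\mathbb E_y\,\bar s(y)\in\mathcal K^*,\qquad J=\mathbb E_{y,\xi}\,D\Pi_{\mathcal K}(y+\xi).$$

The matrix $J$ is symmetric, and $0\preceq J\preceq I$.

**Width bounds.** Let $C',D'$ be the sets of Definition 3.3 for the pair $(x',s')$. Averaging part 3 of Lemma 5.3 gives $h_C(\bar s-\tilde s)\le\eta^2$. Hence, for all $x\in\mathcal K$,

$$\langle s',x\rangle\ge\eta^2\langle\hat s,x\rangle+\langle\bar s,x\rangle.$$

Both terms on the right are nonnegative. It follows that $\mathsf w(C')\le\eta^{-2}$ and $h_{C'}(\bar s)\le1$.

Consider $V(\xi)=-\mathbb E_y\,\Pi_{\mathcal K^*}(-y-\xi)$. This map is 1-Lipschitz, its mean is $-\bar s$, and its mean derivative is $I-J$. Its values lie in $-\mathcal K^*$, so $h_{C'}(V(\xi)-\mathbb EV)\le h_{C'}(\bar s)\le1$ for every $\xi$. Lemma 6.1 with $\epsilon=\eta$ gives the first of the bounds

$$\mathsf w((I-J)C')\le6\sqrt\ell/\eta,\qquad\mathsf w(JD')\le6\sqrt\ell/\eta.\tag{9}$$

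The second follows in the same way from $V(\xi)=-\mathbb E_y\,\Pi_{\mathcal K}(y-\xi)$, whose mean derivative is $J$.

**Estimating $J$.** By Gaussian integration by parts, the random matrix

$$\tfrac12\big(\Pi_{\mathcal K}(y+\xi)-\Pi_{\mathcal K}(y-\xi)\big)\xi^\top$$

has mean $J$. Given $y$, its bilinear form on two unit vectors is a product of two odd 1-Lipschitz functions of $\xi$. That form is therefore subexponential with an absolute constant.

Bernstein's inequality and a union bound over $1/4$-nets of the sphere show that $O((k+\ell)/\eta^2)$ independent samples give spectral error at most $\eta/2$, w.h.p. After symmetrizing and allowing for the errors of the local calls, we have a symmetric $\widehat J$ with $\|\widehat J-J\|\le\eta$.

**The new variables.** Put

$$E_1=I-\widehat J+2\eta I,\qquad E_2=\widehat J+2\eta I.$$

These matrices commute, and each of $E_1$, $E_2$ and $E_1E_2$ is at least $\eta I$. They lie within $3\eta$ of $I-J$ and $J$, respectively. By (9) and $\mathsf w(C'),\mathsf w(D')\le\eta^{-2}$,

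$$\mathsf w(E_1C')\le9\sqrt\ell/\eta,\qquad\mathsf w(E_2D')\le9\sqrt\ell/\eta.$$

Choose $B$ by Cholesky factorization so that $B^\top B=E_1E_2^{-1}$. Then $\|B\|^2,\|B^{-1}\|^2\le2/\eta$, and

$$\|BE_1^{-1}\|^2=\|B^{-\top}E_2^{-1}\|^2=\|(E_1E_2)^{-1}\|\le1/\eta.$$

Thus $BC'$ and $B^{-\top}D'$ have width at most $\beta=9\sqrt\ell\,\eta^{-3/2}$.

Do this in every block. The pair $(\beta Bx',\beta B^{-\top}s')$ is rounded in the new variables, and its gap is at most

$$3\beta\eta^2\Gamma=27\sqrt{\ell\eta}\;\Gamma=\Gamma/2.$$

The work after Algorithm 1 consists of $n\,\mathrm{poly}(\ell)$ local calls and $n^{\omega+o(1)}\mathrm{poly}(\ell)$ operations. ∎

## D EMPIRICAL RISK MINIMIZATION WITH LARGE BLOCKS

### D.1 Main Result

**Theorem D.1** (Formal version of Theorem 7.1). *Suppose that (1) is feasible, $A$ has full row rank, and $n_i\le k\le n$ for all $i$. Suppose that $\|c\|\le L$, and that $\|x\|\le R$ on $\prod_iK_i$. Let $0<\delta\le1/2$, and assume one of the following forms of access.*

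- *Barriers. Each $K_i$ has an $O(n_i)$-self-concordant barrier $\phi_i$, whose gradient and Hessian take $O(n_i^\omega)$ time. We are given $x^{(0)}=\arg\min_x\sum_i\phi_i(x_i)$. Put $\mathsf P=k^{\omega+1/2+o(1)}$ and $\lambda=\log(n/\delta)$.*
- *Separation. Each $K_i$ has a separation oracle that takes $O(n_i^2)$ time, and contains the ball of radius $r$ about a given point $x_i^{(0)}$. Put $\mathsf P=k^3$ and $\lambda=\log(nR/(r\delta))$.*

*Then, with probability at least $1-1/(3n)$, we can find $x\in\prod_iK_i$ such that*

$$c^\top x\le\mathrm{OPT}+LR\,\delta,\qquad\|Ax-b\|_1\le3\delta\Big(R\sum_{i,j}|A_{i,j}|+\|b\|_1\Big),$$

*in time*

$$n^{\omega+o(1)}\,\widetilde O(\lambda)+\big(n+n^{3-\omega}k^{\omega-1}\big)\,\mathsf P\cdot\mathrm{poly}(\lambda).$$

The output guarantees are those of Theorem H.1 of Qin et al. (2023). The next three subsections prove the theorem.

### D.2 Reduction to a Conic Program

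Following (Lee et al., 2019), we add a variable $\sigma\in[0,2]$ and minimize

$$f=\frac\delta{LR}c^\top x+\sigma\quad\text{subject to}\quad Ax+\sigma(b-Ax^{(0)})=b.$$

The point $(x^{(0)},1)$ is feasible and interior. We move it to the origin.

In the barrier case, we also transform each block so that its Hessian at the origin is the identity. The block then contains the unit ball and lies in a ball of radius $O(n_i)$ (Nesterov, 2004, Theorem 4.2.6).

Next, merge the blocks greedily into $O(n/k)$ groups of dimension at most $2k$. Pad each group to dimension exactly $2k$ with unused variables in $[-1,1]$. From now on, $m$ is the number of groups. After scaling, the problem has variables $u_i\in U_i$ and equations $\bar Au=0$. Each $U_i$ lies between the balls of radii $1/\kappa$ and $1$ about the origin, where $\log\kappa=O(\lambda)$.

Put $W=R\sum_{i,j}|A_{i,j}|+\|b\|_1$. On $\prod_iU_i$ we have $|f(u)-f(0)|\le3$ and $\|\bar Au\|_1\le3W$. Let $\mu=\delta^2/(4m)$, and let $u^*$ minimize $f(u)+\mu\|u\|^2$ over the feasible set. Then

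$$f(u^*)\le\frac\delta{LR}\mathrm{OPT}+\frac{\delta^2}4.$$

It suffices to find points $u_i\in U_i$ with

$$\|u_i-u_i^*\|\le\frac{\delta^2}{12\kappa}\qquad\text{for all }i.\tag{10}$$

Indeed, (10) implies $u-u^*\in\frac{\delta^2}{12}\prod_iU_i$. Hence $f(u)\le\frac\delta{LR}\mathrm{OPT}+\delta^2/2$ and $\|\bar Au\|_1\le\delta^2W/4$. The first bound gives the objective guarantee, and it also gives $\sigma\le2\delta+\delta^2/2$. Therefore $\|Ax-b\|_1\le\|\bar Au\|_1+\sigma W\le3\delta W$.

Define the cones

$$\mathcal K_i=\{\tau(1,u,v):\ \tau\ge0,\ u\in U_i,\ \|u\|^2\le v\le3\}.$$

Impose $\tau_i=1$ and $\bar Au=0$, and minimize $f(u)+\mu\sum_iv_i$. We now reuse $k$ and $n$ for the dimensions of this conic program, which changes them by constant factors.

The point $x^0$ with blocks $x_i^0=(1,0,2)$ is feasible, and $\mathcal K_i$ contains the ball of radius $1/(8\kappa)$ about $x_i^0$. The feasible set is compact. Conic duality therefore gives a solution $(x^*,s^*)$, with $x_i^*=(1,u_i^*,\|u_i^*\|^2)$. The quantity $\langle x^0,s^*\rangle$ equals the objective gap of $x^0$, so it is at most $4$.

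No equation involves $v_i$, so the last coordinate of $s_i^*$ is $\mu$. The function $u\mapsto\langle(1,u,\|u\|^2),s_i^*\rangle$ is thus $2\mu$-strongly convex. It is nonnegative on $U_i$ and vanishes at $u_i^*$. Hence

$$\langle(1,u,v),s_i^*\rangle\ge\mu\|u-u_i^*\|^2\qquad\text{for all }(1,u,v)\in\mathcal K_i.\tag{11}$$

### D.3 Correctness

Let $e=(1,0,0)\in\mathcal K_i^*$. We start from

$$\hat x_i=8\kappa\sqrt k\,x_i^0,\qquad\hat s_i=4\sqrt k\,e.$$

Both $C_i$ and $D_i$ lie in the ball of radius $1/\sqrt k$, so this pair is rounded. Its gap is at most $36\kappa n$.

Apply Theorem 6.2 repeatedly, until the bound on the gap is at most $\gamma=\mu(\delta^2/(12\kappa))^2$. This takes $O(\lambda)$ phases. Choose $\ell$ to be a large constant times $\log(2n\lambda)$. Then all phases succeed with probability at least $1-1/(6n)$.

Map the final pair back to the variables of Section D.2, and write $\hat x_i=\tau_i(1,u_i,v_i)\in\mathcal K_i$. Inner products between primal and dual vectors do not depend on the variables used. Applying Cauchy–Schwarz and (3) in the final variables therefore gives

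$$1=\langle e,x_i^*\rangle\le2\pi\,\langle\hat x_i,e\rangle\langle\hat s_i,x_i^*\rangle\le2\pi\tau_i\gamma.$$

So $\tau_i\ge1$. By (11),

$$\mu\|u_i-u_i^*\|^2\le\langle\hat x_i,s_i^*\rangle/\tau_i\le\gamma.$$

This is (10). We return the point $x$ that corresponds to $u$.

### D.4 Running Time

**Sizes of the numbers.** In each phase, $\|B\|$ and $\|B^{-1}\|$ are at most $\mathrm{poly}(\ell)$. The norm of the rounded pair grows by at most a factor $\mathrm{poly}(\ell)$ and an additive $\mathrm{poly}(n\ell)$. Hence every norm, ratio of radii and inverse accuracy below has logarithm at most $\mathrm{poly}(\lambda)$.

**Projection onto a cone.** Let $B_i$ be the accumulated change of variables in block $i$. To project $y$, we minimize $\|B_ix-y\|^2$ over the original cone, truncated at $\tau\le1+\|B_i^{-1}\|\|y\|$. The truncated cone contains the minimizer. An error $\varepsilon^2$ in the value gives an error at most $\varepsilon$ in the projection.

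- *Barriers.* The base of the cone has an explicit $O(k)$-self-concordant barrier. By Proposition 5.1.4 of (Nesterov and Nemirovskii, 1994), a $\nu$-barrier $\phi$ for a set gives the $O(\nu)$-barrier $400(\phi(x/\tau)-2\nu\ln\tau)$ for its conic hull. Add a bounded epigraph variable for the objective. Path following (Nesterov, 2004, Section 4.2) then takes $\sqrt k\,\mathrm{poly}(\lambda)$ Newton steps, each of cost $k^{\omega+o(1)}$.
- *Separation.* The sublevel sets of the objective in the truncated cone have separation oracles of cost $O(k^2)$. For a convex set in a box of radius $R'$, the method of Jiang et al. (2020) finds a point or certifies that the set contains no ball of radius $\varepsilon'$. It uses $O(k\log(kR'/\varepsilon'))$ oracle calls and $O(k^2)$ further time per call. Bisection on the level therefore takes $k^3\mathrm{poly}(\lambda)$ time. Repetition makes the total failure probability of these calls at most $1/(6n)$.

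In both cases the cost is $\mathsf P\cdot\mathrm{poly}(\lambda)$. Projection onto the dual cone follows from $\Pi_{\mathcal K^*}(y)=y+\Pi_{\mathcal K}(-y)$.

**Projection onto $C_i$ and $D_i$.** Work in the current variables. By Lagrange duality, $\Pi_{C_i}(y)=\Pi_{\mathcal K_i}(y-a^*\hat s_i)$, where $a^*$ minimizes the convex function

$$\varphi(a)=a+\tfrac12\|\Pi_{\mathcal K_i}(y-a\hat s_i)\|^2\qquad\text{on }[0,\|y\|^2/2].$$

The convex function $\frac12\|\Pi_{\mathcal K_i}(\cdot)\|^2$ has the 1-Lipschitz gradient $\Pi_{\mathcal K_i}$. Hence

$$\varphi(a)-\varphi(a^*)\ge\tfrac12\|\Pi_{\mathcal K_i}(y-a\hat s_i)-\Pi_{C_i}(y)\|^2.$$

It therefore suffices to minimize $\varphi$ approximately. We bisect on the sign of an estimate of $\varphi'$, and stop if the estimate is within its error of zero. This takes $\mathrm{poly}(\lambda)$ cone projections. The set $D_i$ is handled in the same way. So every local call costs $\mathsf P\cdot\mathrm{poly}(\lambda)$.

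**Total.** Choose

$$N=\lceil k(k/n)^{\omega-2}\rceil.$$

Then $1\le N\le k$, and (4) equals $n^{\omega+o(1)}\mathrm{poly}(\ell)$. Also $nN\le n+n^{3-\omega}k^{\omega-1}$. Summing over the $O(\lambda)$ phases gives the stated time. We abort any run that exceeds this bound, which can happen only on the failure events already counted. This proves Theorem D.1. ∎
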